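# When Does Downsampling Correct Overfitting in Gaussian Energy-based Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Catania, Decelle, Furtlehner and Seoane proposed to reduce overfitting by downsampling the data to sizes $m\le M$, extrapolating each ordered covariance eigenvalue linearly in $1/m$, and training on the result. We ask whether this protocol can be trusted when the population spectrum is unknown. We consider the Gaussian model in dimension $N$, with $M/N\to\rho>1$ and any population spectrum bounded away from zero and infinity.

We prove that a fit over a sufficiently narrow window of sizes simultaneously improves the test log-likelihood, the coupling error, the covariance error and Stein's loss. As the window shrinks, the log-likelihood gain per variable exceeds $\frac12[\frac1{\rho-1}+\log(1-\frac1\rho)]$, and this constant is sharp. Early stopping from zero couplings, ridge and spectral lasso have no positive guarantee of this kind, even when optimally tuned. For Stein's loss we give an explicit window: every fit through the full-sample point with sizes $m\ge(M+N)/2$ helps. Wide unconstrained fits can increase all four errors. For large $\rho$, the narrow linear fit removes about three quarters of the avoidable likelihood loss, while a narrow fit in $m^{-1/2}$ leaves only a fraction $O(1/\rho)$.

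## 1. Introduction

A pairwise energy-based model sees its training set only through the empirical covariance matrix. When the number of samples is comparable to the dimension, the eigenvalues of this matrix are distorted, and maximum likelihood transfers the distortion to the couplings. Catania et al. (2025) analyzed this mechanism for the Gaussian energy-based model (GEBM) and compared several remedies. Early stopping, regularization and rotationally invariant shrinkage come with predictions from random matrix theory (RMT). Their own proposal, the downsampling fit, is supported mainly by experiments.

The fit is a version of the jackknife (Quenouille, 1956). Its usual justification is that an isolated eigenvalue has a bias of order $1/m$ (Lawley, 1956; Baik & Silverstein, 2006). Separated clusters of eigenvalues can also be debiased (Mestre, 2008). These arguments do not cover a general bulk spectrum, and resampling methods for eigenvalues can fail in high dimension (El Karoui & Purdom, 2019). Improvement over the empirical covariance is known for estimators designed for that purpose, such as those of Dey & Srinivasan (1985) and optimal nonlinear shrinkage (Ledoit & Péché, 2011; Bun et al., 2017; Ledoit & Wolf, 2020). Ameli et al. (2025) extrapolate spectra in the matrix size by solving an RMT evolution equation. We know of no risk guarantee for a straight-line fit of the ordered eigenvalues in the proportional regime.

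This work gives such guarantees, with no separation or smoothness assumption on the population spectrum. The limit of the fit is governed by the phase of the Marchenko–Pastur self-energy. The underlying transport equation is known for roots of polynomials under differentiation (Steinerberger, 2019) and for minors of random matrices (Shlyakhtenko & Tao, 2020). Our contribution is the set of risk inequalities in Theorems 2, 4 and 5. They follow from sum rules in which the unknown spectrum cancels.

## 2. Gaussian Model and Downsampling Fit

**Inference problem.** We observe $M$ independent copies of $(\boldsymbol C^*)^{1/2}\boldsymbol z\in\mathbb R^N$. The entries of $\boldsymbol z$ are i.i.d. from a fixed law with mean zero, variance one and finite twelfth moment. The Gaussian case is a GEBM with couplings $\boldsymbol J^*=(\boldsymbol C^*)^{-1}$. The eigenvalues of $\boldsymbol C^*$ lie in a fixed compact subset of $(0,\infty)$, and their distribution converges to a law $\nu$. We assume throughout that
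$$M/N\to\rho>1,\qquad\text{and write}\qquad q=1/\rho,\quad p=1-q .$$

Let $\hat c^M_1\ge\dots\ge\hat c^M_N$ and $\boldsymbol u_1,\dots,\boldsymbol u_N$ be the eigenvalues and eigenvectors of the empirical covariance $\widehat{\boldsymbol C}^M$. A correction protocol replaces this matrix by $\widetilde{\boldsymbol C}=\sum_\alpha\phi_\alpha\boldsymbol u_\alpha\boldsymbol u_\alpha^\top$. The fixed point of training is then $\boldsymbol J=\widetilde{\boldsymbol C}^{-1}$.

**Downsampling fit.** Fix $L\ge2$ and sizes $M=m_1>\dots>m_L$ whose ratios $m_j/N$ have distinct limits. Let $\sigma>1$ be the smallest limit. We call $[\sigma,\rho]$ the *window*. For each size $m$, let $\hat c^m_\alpha$ be the $\alpha$-th eigenvalue, averaged over a fixed number of subsamples chosen independently of the data. Fit
$$\hat c_\alpha^m\approx B_\alpha+A_\alpha/m$$
by least squares, and take $\phi_\alpha=B_\alpha$. The fit is *anchored* if the line is required to pass through the point $m=M$.

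To ensure positivity, we raise $B_\alpha$ to $m_L\hat c_\alpha^{m_L}/(2M)$ if it falls below that value. This floor is inactive in the limit.

**Error measures.** With $\psi(t)=t-1-\log t$, we consider four errors:

- the loss of test log-likelihood per variable relative to the true model, $\frac1{2N}\operatorname{Tr}\psi(\boldsymbol J\boldsymbol C^*)$;
- the reverse Kullback–Leibler divergence, or Stein's loss, $\frac1{2N}\operatorname{Tr}\psi(\widetilde{\boldsymbol C}\boldsymbol J^*)$;
- the covariance error $\frac1N\|\widetilde{\boldsymbol C}-\boldsymbol C^*\|_F^2$;
- the coupling error $\frac1N\|\boldsymbol J-\boldsymbol J^*\|_F^2$.

**Asymptotic RMT analysis.** We use the following published results. The spectrum of $\widehat{\boldsymbol C}^M$ converges to a law $\bar\nu$, whose transform $G(z)=\int\bar\nu(dx)/(z-x)$ satisfies (Silverstein, 1995)
$$G(z)=\int\frac{\nu(dt)}{z-\Lambda(z)t},\qquad \Lambda(z)=p+qzG(z).\tag{1}$$
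With probability tending to one, all its eigenvalues lie in a fixed compact subset of $(0,\infty)$ (Bai & Yin, 1993). For $x>0$ the boundary value
$$\Lambda(x+i0)=\Lambda_r-i\Lambda_i=|\Lambda|e^{-i\theta}$$
is continuous, and $\bar\nu$ has density $\Lambda_i/(\pi qx)$ (Silverstein & Choi, 1995).

Now weight each eigenvalue by $\boldsymbol u_\alpha^\top\boldsymbol C^*\boldsymbol u_\alpha$, or by $\boldsymbol u_\alpha^\top\boldsymbol J^*\boldsymbol u_\alpha$. The weighted spectral measures converge weakly, and their limits have densities
$$d=\frac{x}{|\Lambda|^2}\qquad\text{and}\qquad w=\frac{2\Lambda_r-p}{x}\tag{2}$$
with respect to $\bar\nu$ (Ledoit & Péché, 2011, Theorems 1.4 and 1.5 of the arXiv version).

We label modes by their relative rank $a\in(0,1)$, and let $x(a)$ be the decreasing quantile function of $\bar\nu$. Then $\Lambda,\theta,d,w$ are also functions of $a$. A bare integral sign means $\int_0^1da$. A subscript $s$ means that $\rho$ is replaced by $s$.

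A protocol has *profile* $\phi$ if $a\mapsto\phi_{\lceil aN\rceil}$ converges to $\phi$ in $L^2$ in probability, and the $\phi_\alpha$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. Each error is affine in the bounded weights above. By (2), the four errors therefore converge in probability, up to constants independent of $\phi$, to
$$\begin{aligned}\mathcal E_{\rm LL}[\phi]&=\tfrac12\int\psi(d/\phi),&\qquad \mathcal E_{\rm S}[\phi]&=\tfrac12\int\psi(w\phi),\\ \mathcal E_{\rm C}[\phi]&=\int(\phi-d)^2,&\mathcal E_{\rm J}[\phi]&=\int(1/\phi-w)^2 .\end{aligned}\tag{3}$$
These are the *avoidable* errors, since each vanishes for the best choice of eigenvalues. Uncorrected maximum likelihood has $\phi=x$.

## 3. Asymptotic Form of the Fit

Define
$$B=\frac{x\,\theta}{\Lambda_i}=\sqrt{x\,d}\;\frac{\theta}{\sin\theta},\tag{4}$$
extended by continuity at $\theta=0$.

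**Proposition 1.** *The fit, anchored or not, has profile*
$$\bar B(a)=\int_\sigma^\rho B_s(a)\,\lambda(ds),$$
*where $\lambda$ is a probability measure that does not depend on $\nu$. For $L=2$ it is uniform. If $\sigma\ge(\rho+1)/2$, then almost everywhere*
$$|\log(\bar B/B)|\le K_\rho(\rho-\sigma)^{1/3},\tag{5}$$
*where $K_\rho$ depends only on $\rho$.*

The proof is in Appendix A. We call $B$ the *local fit*. It is obtained by taking $N\to\infty$ first and then shrinking the window. Up to the factor $\theta/\sin\theta$, it is the geometric mean of the empirical eigenvalue $x$ and its optimal replacement $d$.

## 4. Guaranteed Reduction of Overfitting

A natural benchmark is the profile $x/p$. It corresponds to the couplings $p(\widehat{\boldsymbol C}^M)^{-1}$, which are asymptotically unbiased for Gaussian data. It is also the best multiple of $x$ for the test log-likelihood. Set
$$g(\rho)=\frac12\left[\frac1{\rho-1}+\log\Big(1-\frac1\rho\Big)\right]>0 .$$

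**Theorem 2.** *For every $\rho>1$ and every $\nu$ compactly supported in $(0,\infty)$, the local fit satisfies*
$$\begin{aligned}
\mathcal E_{\rm LL}[B]&<\mathcal E_{\rm LL}[x/p]=\mathcal E_{\rm LL}[x]-g(\rho),&\qquad \mathcal E_{\rm S}[B]&<\mathcal E_{\rm S}[x],\\
\mathcal E_{\rm J}[B]&<\mathcal E_{\rm J}[x/p]<\mathcal E_{\rm J}[x],& \mathcal E_{\rm C}[B]&<\mathcal E_{\rm C}[x].
\end{aligned}$$
*The same inequalities hold for $\bar B$ whenever $\rho-\sigma$ is below a positive threshold depending on $\nu$ and $\rho$. For the likelihood the statement is uniform in $\nu$: if $\sigma\ge(\rho+1)/2$, then*
$$\mathcal E_{\rm LL}[x]-\mathcal E_{\rm LL}[\bar B]\ge g(\rho)-K'_\rho(\rho-\sigma)^{1/3}.$$

The proof is in Appendix B.

**Comparison with early stopping and regularization.** Catania et al. obtain explicit coupling eigenvalues for training from $\boldsymbol J(0)=0$, for $L_2$ regularization and for spectral $L_1$ regularization. All three have the form $f(\tau x)/x$, where $\tau>0$ is set by the stopping time or the penalty. The three functions are, respectively,
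$$f(v)=1+W_0(-e^{-1-v^2}),\qquad f(v)=\frac v2\big(\sqrt{v^2+4}-v\big),\qquad f(v)=\frac v{1+v},\tag{6}$$
where $W_0$ is the Lambert function.

**Proposition 3.** *Fix $\rho>1$, and let $\nu$ have density $1/(At)$ on $[e^{-A},1]$. As $A\to\infty$,*
$$\mathcal E_{\rm LL}[x]-\mathcal E_{\rm LL}[B]\longrightarrow g(\rho).$$
*For each $f$ in (6), on the other hand,*
$$\sup_{\tau>0}\Big(\mathcal E_{\rm LL}[x]-\mathcal E_{\rm LL}\big[x/f(\tau x)\big]\Big)=O(1/A).$$

The proof is in Appendix D. The constant $g(\rho)$ is thus sharp, and on these broad spectra the local fit beats all three protocols even when they are tuned using the true model. A stopping time or penalty selects one scale of the spectrum, whereas the fit acts at every scale.

## 5. Choice of the Fitting Window

For Stein's loss we can give a window of explicit width.

**Theorem 4.** *Let $\rho>1$, and let $\nu$ be compactly supported in $(0,\infty)$. Every anchored fit with $\sigma\ge(\rho+1)/2$ satisfies*
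$$\mathcal E_{\rm S}[\bar B]<\mathcal E_{\rm S}[x].$$

One may therefore discard up to half of the $M-N$ surplus samples. The proof, in Appendix C, bounds how fast the gaps between eigenvalues can grow as samples are added.

**Wide fits can be harmful.** Take $\boldsymbol C^*=\boldsymbol I$, so that $d=w=1$, and use the unanchored fit with sizes $M$, $M/9$ and $M/81$. As $s\to\infty$, the function $\sqrt s\,(x_s-1)$ converges boundedly to the quantile function of the semicircle law. The least-squares line through $(1,1)$, $(9,3)$ and $(81,9)$ has intercept $3/2$. Hence
$$\bar B-1=\tfrac32(x-1)+o(\rho^{-1/2})\quad\text{in }L^2.$$
Each error in (3) is quadratic in $\phi-1$ to leading order. As $\rho\to\infty$, this fit multiplies all four errors by $9/4$.

## 6. Choice of the Exponent and Optimal Shrinkage

Catania et al. also fit in $m^{-\kappa}$, taking $\kappa=1$ for the GEBM and $\kappa=1/2$ for the Boltzmann machine. As the window shrinks, the intercept of this fit tends to
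$$B^{(\kappa)}=x+\frac{B-x}{\kappa}.\tag{7}$$

**Theorem 5.** *Fix $\kappa>0$, and let $\mathcal E$ be $\mathcal E_{\rm LL}$ or $\mathcal E_{\rm C}$. As $\rho\to\infty$, uniformly over all $\nu$ compactly supported in $(0,\infty)$,*
$$\sqrt{\frac{\mathcal E[B^{(\kappa)}]}{\mathcal E[x]}}=\Big|1-\frac1{2\kappa}\Big|+O(\rho^{-1/2}).$$

For large $\rho$, the linear fit leaves about one quarter of the avoidable error, and $\kappa=1/2$ leaves a fraction $O(1/\rho)$. The factor two is familiar from perturbation theory for isolated eigenvalues, where errors in the eigenvectors call for as much shrinkage as the eigenvalue bias does. Theorem 5 shows that it holds uniformly over spectra.

**Reaching the optimum at fixed $\rho$.** The angle $\theta$ can also be measured by downsampling. Take two sizes $M>m$ and define
$$\hat\theta_\alpha=\pi\,\frac{\alpha-\#\{\beta:m\hat c^m_\beta\ge M\hat c^M_\alpha\}}{M-m},\qquad \hat d_\alpha=\frac{B_\alpha^2}{\hat c_\alpha^M}\left(\frac{\sin\hat\theta_\alpha}{\hat\theta_\alpha}\right)^2,$$
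with $\hat\theta_\alpha$ clipped to $[0,\pi/2]$.

**Corollary 6.** *If $m/N\to\sigma\in[(\rho+1)/2,\rho)$, this protocol has a profile $\hat d$ with $\mathcal E_{\rm LL}[\hat d]\le K''_\rho(\rho-\sigma)^{2/3}$, uniformly in $\nu$.*

Equation (7), Theorem 5 and Corollary 6 are proved in Appendix D.

## 7. Discussion

The downsampling fit does not need the eigenvalues to be linear in $1/m$. Over a narrow window it improves on maximum likelihood for every spectrum considered here. After the angular correction, its likelihood approaches that of optimal nonlinear shrinkage.

Our results concern $\rho>1$, and $N\to\infty$ is taken before the window shrinks. They do not cover leave-one-out resampling. The explicit window of Theorem 4 is proved only for anchored fits and Stein's loss, and we do not claim that it is the widest possible. Theorem 5 is consistent with the success of $\kappa=1/2$ reported for Ising data, but Boltzmann machines lie outside our assumptions.

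## Appendix A. Evolution of the Spectrum with the Sample Size

### A.1. Bounds on $\Lambda$

Work at aspect ratio $s>1$, with $q=1/s$, and let $\operatorname{Im}z>0$. Since $\Lambda/z=p/z+qG$ has negative imaginary part, $\omega=z/\Lambda$ lies in the upper half-plane. Put $h=\int t\,(\omega-t)^{-1}\nu(dt)$. Equation (1) gives $zG=1+h$, $\Lambda=1+qh$, and
$$sz=\omega(s+h)=s\omega+\int t\,\nu(dt)+\int\frac{t^2\,\nu(dt)}{\omega-t}.\tag{8}$$
Taking imaginary parts gives $\int t^2|\omega-t|^{-2}\nu(dt)<s$. By Cauchy–Schwarz,
$$|\Lambda-1|\le\sqrt q,\qquad\text{hence}\qquad 0\le\theta<\pi/2\quad\text{and}\quad 2\Lambda_r\ge p+|\Lambda|^2 .\tag{9}$$
Thus $\log\Lambda$ is bounded and holomorphic off the support of $\bar\nu$, and it vanishes at infinity. Cauchy's formula yields
$$\log\Lambda(z)=\frac1\pi\int_0^\infty\frac{\theta(x)\,dx}{z-x}.\tag{10}$$

The next estimate is in the spirit of Biane (1997).

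**Lemma A.** *Let $s_1,s_2$ lie in a compact interval $I\subset(1,\infty)$, and let $\operatorname{Im}z_1,\operatorname{Im}z_2>0$. Then*
$$|\Lambda_{s_1}(z_1)-\Lambda_{s_2}(z_2)|\le K_I\,\epsilon^{1/3},\qquad \epsilon=|z_2/z_1-1|+|s_1-s_2|,$$
*with $K_I$ independent of $\nu$. The bound extends to boundary values on $(0,\infty)$.*

*Proof.* By (9) we may assume $\epsilon\le1/2$. Exchanging the points changes $\epsilon$ by at most a factor two, so we may also assume $s_1\ge s_2$. Let $f_j(t)=t/(\omega_j-t)$. Subtracting the two instances of (8) gives
$$s_1z_1-s_2z_2-(s_1-s_2)\omega_2=(\omega_1-\omega_2)\Big(s_1-\int f_1f_2\,d\nu\Big).$$
The left side has modulus at most $K|z_1|\epsilon$. Both $f_j$ have squared $L^2(\nu)$ norm at most $s_1$, and both $h_j$ lie in the lower half-plane. Therefore
$$2\operatorname{Re}\Big(s_1-\int f_1f_2\,d\nu\Big)\ge\int|f_1-\bar f_2|^2d\nu\ge|h_1-\bar h_2|^2\ge|h_1-h_2|^2 .$$
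It follows that $|\omega_1-\omega_2|\,|h_1-h_2|^2\le K|z_1|\epsilon$.

Let $D$ be the difference to be bounded. The relations $h=s(\Lambda-1)$ and $\omega=z/\Lambda$ give $|h_1-h_2|\ge D-\epsilon$ and $|\omega_1-\omega_2|\ge|z_1|(D/4-K\epsilon)$. Hence $D\le K_I\epsilon^{1/3}$. ∎

### A.2. Motion of the quantiles

Let $y_s(a)=s\,x_s(a)$ and $n(y,s)=\bar\nu_s((y/s,\infty))$. For large $|y|$, the function
$$\mathcal G(y,s)=\int\frac{\bar\nu_s(dx)}{y-sx}=\frac{1+h}{y}$$
is analytic in both variables, by the implicit function theorem applied to $y=\omega(s+h)$. Differentiating this relation gives $\partial_s\omega=-\omega\,\partial_y\omega$. Hence
$$\partial_s\mathcal G=-\frac{\omega}{y}\,\partial_yh=-\partial_y\log\Lambda_s(y/s).$$
Insert (10) and compare Laurent coefficients. For every $k\ge0$,
$$\partial_s\int_0^\infty y^kn(y,s)\,dy=\frac1\pi\int_0^\infty y^k\theta_s(y/s)\,dy .$$
Integrate in $s$ and use polynomial approximation on a compact interval. This gives the first identity below, and the density formula gives the second:
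$$\partial_sn=\frac{\theta}{\pi},\qquad\partial_yn=-\frac{\Lambda_i}{\pi x}\qquad\text{at }x=y/s.\tag{11}$$
Both derivatives are continuous by Lemma A, and $\partial_sn=-B\,\partial_yn$.

For $s$ in a compact interval, $B$ is bounded by some $K$ on the support. Thus $n(y+Kt,s+t)\le n(y,s)\le n(y,s+t)$ for $t\ge0$, so $s\mapsto y_s(a)$ is nondecreasing and Lipschitz.

For each $s$, the density at $x_s(a)$ is positive for almost every $a$. At such points the implicit function theorem gives $\partial_sy_s(a)=B_s(a)$. By Fubini, for almost every $a$,
$$y_{s_1}(a)-y_{s_2}(a)=\int_{s_2}^{s_1}B_s(a)\,ds.\tag{12}$$

### A.3. Proof of Proposition 1

The line through the points with sizes $m_i$ and $m_j$ has intercept
$$\frac{m_i\hat c_\alpha^{m_i}-m_j\hat c_\alpha^{m_j}}{m_i-m_j}.\tag{13}$$
The least-squares intercept is the average of (13) over all pairs, with weights proportional to $(1/m_i-1/m_j)^2$. For an anchored fit, only pairs containing $M$ occur.

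Each subsample is an i.i.d. sample, so its ordered eigenvalues converge in $L^2$, in probability, to the corresponding $x_s$. By (12), the limit of (13) is the uniform average of $B_s$ between the two aspect ratios. This gives the formula for $\bar B$.

Write $b=B/x=\theta/(|\Lambda|\sin\theta)$. By (9), $b>1/2$. Thus $B_s>y_\sigma/(2\rho)$ throughout the window, and the floor does not change the limit.

Finally, let $(\rho+1)/2\le s\le\rho$. The derivative $\partial_s\log y_s=b_s/s$ is bounded in terms of $\rho$ alone, so $|\log(x_s/x_\rho)|\le K(\rho-s)$. Also, $b$ is the average of $1/\zeta$ over the segment from $\Lambda$ to $\bar\Lambda$. It is therefore a Lipschitz function of $\Lambda$ on the disc in (9). Lemma A now gives $|\log(B_s/B)|\le K_\rho(\rho-s)^{1/3}$, and (5) follows. ∎

## Appendix B. Sum Rules and Proof of Theorem 2

### B.1. Sum rules

Let $f$ be holomorphic on $\operatorname{Re}\zeta>0$ and real on the positive axis. Let $F$ be a primitive that is also real there. Define
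$$\langle f\rangle=\frac12\int_{-1}^1f(\Lambda_r+it\Lambda_i)\,dt=\frac{\operatorname{Im}F(\Lambda)}{\operatorname{Im}\Lambda}.$$
Write $b=B/x$, $\delta=d/x$ and $\chi=\sin\theta/\theta$. For almost every $a$ we have $0<\theta<\pi/2$, so $2/\pi<\chi<1$. Direct computation gives
$$\langle\zeta\rangle=\Lambda_r,\qquad\langle\zeta^{-1}\rangle=b,\qquad\langle\zeta^{-2}\rangle=\delta=\chi^2b^2,$$
$$\langle(\zeta-c)^2\rangle=(\Lambda_r-c)^2-\tfrac13\Lambda_i^2,\qquad\langle\log\zeta\rangle=\log|\Lambda|+\theta\cot\theta-1.$$
In particular,
$$-\log b=\langle\log\zeta\rangle+1-\theta\cot\theta+\log\chi.\tag{14}$$

**Lemma B.** *With $\gamma_k=\int x^k$,*
$$\int\langle f\rangle=\frac1q\int_p^1f(\zeta)\,d\zeta,\tag{15}$$
$$\int x^2\langle f\rangle=f(1)\gamma_2+\tfrac q2f'(1)\gamma_1^2,\tag{16}$$
$$\int x^{-2}\langle f\rangle=f(p)\gamma_{-2}-\tfrac q2f'(p)\gamma_{-1}^2.\tag{17}$$

*Proof.* The density formula gives
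$$\int x^k\langle f\rangle=\frac1{2\pi iq}\oint z^{k-1}F(\Lambda(z))\,dz,$$
where the contour surrounds the support counterclockwise and excludes the origin. Deform it to a large circle minus a small circle around the origin. Then use $\Lambda=1+q\gamma_1/z+q\gamma_2/z^2+\cdots$ at infinity and $\Lambda=p-q\gamma_{-1}z-q\gamma_{-2}z^2-\cdots$ at zero. ∎

This contour argument also underlies the Hilbert transform identities in Lemma 3.1 of Shlyakhtenko & Tao (2020).

### B.2. Test log-likelihood

By (15), $\int\delta=1/p$. Hence $\mathcal E_{\rm LL}[x]-\mathcal E_{\rm LL}[x/p]=\frac12(q/p+\log p)=g(\rho)$. For the local fit, (14) gives
$$\begin{aligned}2\big(\mathcal E_{\rm LL}[x]-\mathcal E_{\rm LL}[B]\big)&=\int\big(\delta-\chi^2b-\log b\big)\\&=\int\langle\zeta^{-2}-\zeta^{-1}+\log\zeta\rangle+\int\big[(1-\chi^2)b+1-\theta\cot\theta+\log\chi\big].\end{aligned}\tag{18}$$
The first term equals $q/p+\log p=2g(\rho)$ by (15). For the second, put $t_k=\theta^2/(k\pi)^2$. Euler's product for the sine gives
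$$1-\theta\cot\theta+\log\chi=\sum_{k\ge1}\Big[\frac{2t_k}{1-t_k}+\log(1-t_k)\Big]>0,$$
because $\log(1-t)\ge-t/(1-t)$. So the second term in (18) is positive.

### B.3. Stein's loss

We have $\int xw=\int\langle2\zeta-p\rangle=1$ and $Bw=2\theta\cot\theta-pb$. Equation (15) also gives $\int\langle p/\zeta-\log\zeta\rangle=1$. Together with (14), these imply
$$2\big(\mathcal E_{\rm S}[x]-\mathcal E_{\rm S}[B]\big)=\int(xw-Bw+\log b)=\int(1-\theta\cot\theta-\log\chi)>0 .$$

### B.4. Covariance error

Apply (16) to $f=(1-1/\zeta)^2$ to get $\int x^2(1-2b+\delta)=0$. Subtracting this identity from the gain gives
$$\mathcal E_{\rm C}[x]-\mathcal E_{\rm C}[B]=\int x^2\big[(1-\delta)^2-(b-\delta)^2\big]=\int x^2b\,\big[2-b+\chi^2b(2b-3)\big].$$
If $b<3/2$, the last bracket exceeds its value at $\chi=1$, which is $2(1-b)^2$. If $b\ge3/2$, use $\chi^2>2/5$. The bracket is then at least $(4b^2-11b+10)/5$, which is positive because its discriminant is negative.

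### B.5. Coupling error

Let $P=p-\Lambda_r$ and $\ell=1/\theta-\cot\theta$. Then
$$1-xw=2P+q,\qquad p-xw=2P,\qquad Q:=x/B-xw=P+\ell\Lambda_i .$$
Apply (17) to $p-\zeta$ and to $(\zeta-p)^2$:
$$\int x^{-2}P=\tfrac q2\gamma_{-1}^2>0,\qquad\int x^{-2}\Lambda_i^2=3\int x^{-2}P^2.\tag{19}$$
The first identity implies $\mathcal E_{\rm J}[x/p]<\mathcal E_{\rm J}[x]$.

We next show that, almost everywhere,
$$Q^2<2P^2+\tfrac23\Lambda_i^2.\tag{20}$$
The ratio $\ell/\theta=\sum_{k\ge1}2/(k^2\pi^2-\theta^2)$ is increasing, so $0<\ell\le4\theta/\pi^2$.

- If $\theta^2\le3/2$, then $\ell^2\le24/\pi^4<1/3$. Inequality (20) follows from $Q^2\le2P^2+2\ell^2\Lambda_i^2$.
- If $\theta^2>3/2$, write $Q=\Lambda_i/\theta-(2\Lambda_r-p)$. By (9), $P<Q<\Lambda_i/\theta$. Hence $Q^2<\max(P^2,\frac23\Lambda_i^2)$.

Combining (19) and (20) gives $\mathcal E_{\rm J}[B]=\int x^{-2}Q^2<4\int x^{-2}P^2=\mathcal E_{\rm J}[x/p]$.

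### B.6. Narrow windows

By (5), $\bar B\to B$ uniformly as $\sigma\uparrow\rho$, so the strict inequalities persist. By (9), the ratio $d/B$ is bounded in terms of $\rho$ alone. Thus (5) also gives $|\mathcal E_{\rm LL}[\bar B]-\mathcal E_{\rm LL}[B]|\le K'_\rho(\rho-\sigma)^{1/3}$. ∎

## Appendix C. Proof of Theorem 4

### C.1. Inequalities for the leading modes

Fix an aspect ratio $s$, put $q=1/s$ and $p=1-q$, and omit the subscript $s$. Define
$$T(a)=\int_a^1\frac{B(a)-B(a')}{y(a)-y(a')}\,da'.$$
By Lemma A, $B$ is Hölder continuous of exponent $1/3$ as a function of the eigenvalue. The spectral density is bounded, so the integrand is $O(|a-a'|^{-2/3})$, locally uniformly in $s$.

**Lemma C.** *For every $n\in(0,1]$,*
$$\int_0^n\frac By\,da\le\int_0^n\frac{da}{s-a},\tag{21}$$
$$\int_0^n\Big[T+(s-1)\frac By\Big]da<\int_0^n\Big[1+\log\frac{(s-a)B}{y}\Big]da.\tag{22}$$

*Proof.* Choose $c>0$ with $\bar\nu((c,\infty))=n$. Factor $\Lambda=\Lambda_+\Lambda_-$ by restricting the integral in (10) to $x>c$ and to $x<c$, respectively.

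*The lower factor.* For $\operatorname{Im}z>0$, the argument of $\Lambda_-(z)/z$ lies between $-\arg(z-c)$ and $-\arg z$. This function behaves like $1/z$ at infinity, and it is analytic and real on $\mathbb R\setminus[0,c]$. The Nevanlinna representation therefore gives
$$\frac{\Lambda_-(z)}z=\int\frac{\mu(dt)}{z-t}$$
for a probability measure $\mu$ on $[0,c]$. This is the Markov–Krein correspondence; see Kerov (1998). Since $\theta\le\pi/2$, we have $\Lambda_-(x)\le\sqrt{x/(x-c)}$ for $x>c$. So $\mu$ has no atom at $c$, and $\Lambda_-$ is integrable just to the right of $c$.

*The upper factor.* If $\operatorname{Re}z\le c$, then $|\Lambda_+|\le1$. If $\operatorname{Re}z\ge c$, then $|\Lambda_-|\ge1$ and hence $|\Lambda_+|\le2$. Also $|\arg\Lambda_+|\le\pi/2$. For $F(\zeta)=\zeta$ or $F(\zeta)=\zeta\log\zeta-\zeta$, the function $F(\Lambda_+)$ is thus bounded. Cauchy's formula gives, for $t<c$,
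$$F(1)-F(\Lambda_+(t))=-\frac1\pi\int_c^\infty\frac{\operatorname{Im}F(\Lambda_+(x+i0))}{x-t}\,dx .$$
Integrate against $\mu$, using Fubini and the bounds above. For $x>c$, the density of $q\bar\nu$ is $-\Lambda_-\operatorname{Im}\Lambda_+/(\pi x)$. We obtain
$$F(1)-\int F(\Lambda_+)\,d\mu=q\int_0^n\frac{\operatorname{Im}F(\Lambda_+)}{\operatorname{Im}\Lambda_+}\,da.\tag{23}$$

*Proof of (21).* With $F(\zeta)=\zeta$, equation (23) says $\int\Lambda_+d\mu=1-qn$. The function $\Lambda_+$ decreases on $[0,c)$. Therefore
$$1-qn\le\Lambda_+(0)=\exp\Big(-\int_0^n\frac By\,da\Big),$$
where we used $\theta\,dx/\pi=qB\,\bar\nu(dx)$. This is (21).

*Proof of (22).* Take $F(\zeta)=\zeta\log\zeta-\zeta$, which is convex on $(0,\infty)$. By Jensen's inequality, the left side of (23) is at most $F(1)-F(1-qn)$. Hence
$$\int_0^n\big[\log|\Lambda|-\log\Lambda_-+\theta\cot\theta-1\big]da\le\int_0^n\log(1-qa)\,da.\tag{24}$$

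Next, remove the strip $|x-x'|<\epsilon$ from the double integral $\int_0^nT$, separate its two terms, and let $\epsilon\downarrow0$. The truncated Hilbert transforms converge uniformly because the density is Hölder continuous. The result is
$$\int_0^nT\,da=q\int_{x>c}\left[B(x)\,\mathrm{p.v.}\!\!\int\frac{\bar\nu(dx')}{x-x'}-\int_{x'<c}\frac{B(x')\,\bar\nu(dx')}{x-x'}\right]\bar\nu(dx).$$
By (1) and the definition of $\Lambda_-$, this equals $\int_0^n[b(\Lambda_r-p)-\log\Lambda_-]\,da$.

Since $pb=(s-1)B/y$ and $b\Lambda_r=\theta\cot\theta$, the left side of (22) equals $\int_0^n(\theta\cot\theta-\log\Lambda_-)\,da$. Now apply (24), together with $-\log|\Lambda|<\log b$ and $(1-qa)b=(s-a)B/y$. ∎

### C.2. Integration across the window

An anchored fit is a convex combination of two-size fits containing $M$, and $\mathcal E_{\rm S}$ is convex. It therefore suffices to treat
$$\bar B=\frac{y_\rho-y_\sigma}{\Delta},\qquad\Delta=\rho-\sigma .$$
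For $a<a'$, define
$$r=\frac{y_\sigma}{y_\rho},\qquad r_*=\frac{\sigma-a}{\rho-a},\qquad R(a,a')=\frac{y_\sigma(a)-y_\sigma(a')}{y_\rho(a)-y_\rho(a')},$$
$$\xi=\log\frac r{r_*},\qquad\eta=\log\frac{1-r}{1-r_*},\qquad Z(a)=\int_a^1\log\frac{R(a,a')}{r_*(a)}\,da'.$$
Then $0<r<1$ and $\bar B=y_\rho e^\eta/(\rho-a)$. The function $r_*$ is decreasing, and the hypothesis on $\sigma$ gives $r_*\ge1/2$.

Consider
$$\mathcal F_s(a)=\int_a^1\log\big(y_s(a)-y_s(a')\big)\,da'+(s-1)\log y_s(a)-(s-a)\log(s-a).$$
By (12), inequality (22) states that $\int_0^n\partial_s\mathcal F_s\,da<\int_0^n\log B_s\,da$. The bound preceding Lemma C justifies differentiating under the integral. Integrating in $s$ and using concavity of the logarithm gives
$$\int_0^n(\mathcal F_\rho-\mathcal F_\sigma)\,da<\Delta\int_0^n\log\bar B\,da .$$
Substitution shows that $\mathcal F_\sigma-\mathcal F_\rho+\Delta\log\bar B=Z+(\sigma-1)\xi+\Delta\eta$. Integrating (21) in $s$ as well, we obtain for all $n\in(0,1]$
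$$\int_0^n\big[Z+(\sigma-1)\xi+\Delta\eta\big]da>0,\qquad\int_0^n\xi\,da\ge0.\tag{25}$$
By integration by parts, both integrands in (25) have nonnegative integral against any nonnegative decreasing weight. The first integral is positive if the weight is positive at $a=1$.

### C.3. Comparison of the losses

Let $\mathcal D=2\Delta\big(\mathcal E_{\rm S}[x]-\mathcal E_{\rm S}[\bar B]\big)$. Since $\int wx=1$,
$$\mathcal D=-\sigma+\int wy_\sigma+\Delta\int\Big[\eta+\log\frac\rho{\rho-a}\Big].$$
Equations (1) and (2) give
$$w(a)=\frac{\rho-1}{y_\rho(a)}+2\,\mathrm{p.v.}\!\!\int_0^1\frac{da'}{y_\rho(a)-y_\rho(a')}.$$
Symmetrize the truncated integral and use monotone convergence, since $R\ge0$. This gives
$$\int wy_\sigma=(\rho-1)\int r+2\iint_{a<a'}R.$$
Now apply $r\ge r_*(1+\xi)$ and $R\ge r_*(1+\log(R/r_*))$. The constant terms cancel, because elementary integration gives
$$-\sigma+\int(\rho+1-2a)\,r_*+\Delta\int\log\frac\rho{\rho-a}=0 .$$
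We are left with
$$\mathcal D\ge\int\big[(\rho-1)r_*\xi+2r_*Z+\Delta\eta\big].$$
The first inequality in (25), with weight $2r_*$, yields
$$\mathcal D>\int\big[(\rho+1-2\sigma)r_*\xi-(2r_*-1)\Delta\eta\big].$$
Concavity of the logarithm gives $r_*\xi+(1-r_*)\eta\le0$, that is, $\Delta\eta\le-(\sigma-a)\xi$. Since $2r_*-1\ge0$,
$$\mathcal D>\int\big[(\rho+1-2\sigma)r_*+(2r_*-1)(\sigma-a)\big]\xi=\int(1-a)\,r_*\,\xi\ge0 .$$
The last step uses the second inequality in (25), with weight $(1-a)r_*$. ∎

## Appendix D. Comparison of Protocols

**Proof of Proposition 3.** For the stated spectrum and $\operatorname{Im}z>0$,
$$-\operatorname{Im}\Lambda=\frac qA\int_{e^{-A}}^1\frac{\operatorname{Im}\omega}{|\omega-t|^2}\,dt\le\frac{\pi q}A .$$
By (9), $\theta\to0$ uniformly as $A\to\infty$. The second term in (18) therefore tends to zero, which proves the first claim.

The same bound shows that $\bar\nu$ has density at most $1/(Ax)$. Also $\delta\le D:=(1-\sqrt q)^{-2}$. Each function in (6) satisfies $0<f<1$, so its gain is
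$$\frac12\int\big[\delta(1-f(\tau x))+\log f(\tau x)\big]\le\frac1{2A}\int_0^\infty\big[D(1-f(v))+\log f(v)\big]_+\frac{dv}v .$$
The last integral does not depend on $\tau$ or $A$. It is finite because $f(0^+)=0$ and $1-f(v)=O(1/v)$ at infinity. ∎

**Proof of (7) and Theorem 5.** By (12), $s\,\partial_sx_s=B_s-x_s$. The derivative of $x_s$ with respect to $s^{-\kappa}$ is therefore $-s^\kappa(B_s-x_s)/\kappa$. The fitted slope is an average of this derivative over the window. The estimates in A.3 then give (7) as the window shrinks.

Put $v=\Lambda_r-1$. From $b=\langle\zeta^{-1}\rangle$ and $\delta=\langle\zeta^{-2}\rangle$ we get, uniformly in $\nu$ for small $q$,
$$\frac{B^{(\kappa)}-d}x=\Big(2-\frac1\kappa\Big)v+O(|\Lambda-1|^2),\qquad\frac{x-d}x=2v+O(|\Lambda-1|^2).$$
Let $\|\cdot\|$ be the norm of $L^2(x^k\bar\nu)$, with $k=0$ or $k=2$. Rules (15) and (16), applied to $(\zeta-1)^2$, give $0<\|\Lambda_i\|^2\le3\|v\|^2$. By (9), both remainders thus have norm $O(\sqrt q)\,\|v\|$.

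Taking $k=2$ proves the claim for $\mathcal E_{\rm C}$. For $\mathcal E_{\rm LL}$, take $k=0$ and use
$$\psi(d/\phi)=\frac12\Big(\frac{\phi-d}x\Big)^2\big(1+O(\sqrt q)\big),\qquad\phi\in\{x,B^{(\kappa)}\}.$$
∎

**Proof of Corollary 6.** The limiting spectral distribution functions are continuous. Hence $\hat\theta_{\lceil aN\rceil}$ converges in $L^2$, in probability, to
$$\pi\,\frac{n(y_\rho(a),\rho)-n(y_\rho(a),\sigma)}{\rho-\sigma}=\frac1{\rho-\sigma}\int_\sigma^\rho\theta_s\big(y_\rho(a)/s\big)\,ds,$$
where we used (11). By Lemma A, this differs from $\theta(a)$ by at most $K(\rho-\sigma)^{1/3}$, with $K$ depending only on $\rho$.

Equation (4) says that $d=(B\sin\theta/\theta)^2/x$. Together with (5), this gives $|\log(\hat d/d)|\le K(\rho-\sigma)^{1/3}$. The claim follows because $\psi(e^t)=O(t^2)$ on bounded intervals. ∎
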